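# Exact Exponential Rates in the Dimension for the Evans–Krylov Exponent and for Hessian-Free Martingale Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hessian-free methods in continuous-time reinforcement learning replace the generator of a diffusion by a one-step martingale residual. When the covariance is controlled, the accuracy of this replacement depends on the Hölder exponent in the Evans–Krylov theorem. We determine the best such exponent, up to a factor polynomial in $dK$, for constant-coefficient convex Bellman equations in dimension $d$ with ellipticity ratio $K>1$. First, for every compact convex set of covariances, we bound the exponent below, up to such a factor, by the smallest overlap of two Gaussian transition laws. Second, we show that two-action problems attain this bound for the full ellipticity class. The best elliptic exponent is $(2\sqrt K/(K+1))^{d/2}$ and the best parabolic exponent is $(\varrho e^{1-\varrho})^{d/2}$, where $\varrho=\log K/(K-1)$. Both formulas hold within a factor $(2dK)^{C}$, with $C$ absolute. Third, the parabolic formula also gives the worst-case pointwise order of consistency of the martingale residual when the Critic is the exact optimal value of a bounded terminal reward.

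**Keywords:** Bellman equation; Evans–Krylov theorem; martingale residual; controlled diffusion; Chernoff information; high dimension

**MSC:** 35B65; 35J60; 35K55; 93E20

## 1. Introduction

Continuous-time reinforcement learning (RL) seeks to solve stochastic control problems from sampled transitions. If the action changes the covariance of the state, the Hamilton–Jacobi–Bellman (HJB) equation is fully nonlinear, and the optimal action depends on the Hessian of the value function. Martingale methods avoid computing this matrix by using the increment of the value over a short step $h$ [1–3].

Qi, Xia, Deng, and Guan [1] build both the Critic and the Actor on this increment. Their order-one consistency theorem assumes that the expected Hessian changes by $O(h)$ over one step (condition (A34) in [1]). Their method is intended for high dimensions, which raises a question: how much continuity of the Hessian does the HJB equation itself provide as the dimension grows?

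Evans [4] and Krylov [5] proved that the Hessian is Hölder continuous, with an exponent depending on the dimension $d$ and the ellipticity ratio $K$. The standard proofs use the Krylov–Safonov weak Harnack inequality. Inserting Mooney's explicit form of that inequality [7] into the proof of Caffarelli and Silvestre [6] gives a lower bound that is doubly exponentially small in $d$ and exponentially small in a power of $K$. Kim and Lee [8] obtained quantitative exponents by Bernstein and perturbation arguments.

In the other direction, Caffarelli and Stefanelli [9] constructed parabolic solutions whose Hessians are not Lipschitz, and Fernández-Real [10] recently constructed elliptic ones. Two-action equations are linked to anisotropic two-phase problems [11], for which Soave and Terracini [12] proved a monotonicity formula. To our knowledge, the rate at which the best exponent decays with $d$ was not known for any $K>1$.

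This paper identifies that rate. Its contributions are the following.

- *A lower bound by Gaussian overlap.* For constant-coefficient Bellman equations, the exponent is at least $(2dK)^{-C}$ times the smallest overlap of two Gaussian transition laws (Theorem 1). The estimate uses no Harnack inequality.
- *Matching elliptic and parabolic rates.* For the class $I\le A\le KI$, we determine both best exponents within a factor $(2dK)^C$, for all $d$ and $K>1$ (Theorem 2).
- *The order of Hessian-free residuals.* For the exact optimal value, the worst-case pointwise order of the one-step residual obeys the parabolic formula (Theorem 3).

Several ingredients are established ones. Estimating derivatives along optimal trajectories goes back to Krylov [13]. Coupling by change of measure is taken from Arnaudon, Thalmaier, and Wang [14], and the final iteration is Caffarelli's [15]. Our examples are of the types studied in [9–12]. What is new is the comparison of two optimal trajectories through Gaussian overlap, a summation over scales that loses only one power of this overlap, and the matching estimate for the examples.

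Section 2 sets up the problem. Section 3 states the main theorems and the martingale estimates. Section 4 computes the overlaps and gives the examples. Section 5 treats the residual, and Section 6 concludes. The proofs are in Appendix A.

## 2. Controlled Diffusions and Regularity Exponents

### 2.1. Bellman Equations with Controlled Covariance

Let $\mathbb S^d$ be the space of symmetric matrices, with $A:M=\operatorname{Tr}(AM)$ and Frobenius norm $|\cdot|$. Fix $K>1$ and a nonempty compact convex set

$$\mathcal A\subset\mathcal A_{d,K}:=\{A\in\mathbb S^d: I\le A\le KI\}.$$

Suppose that a randomized action $\pi$ produces zero drift, covariance $A(\pi)\in\mathcal A$, and reward rate $f(\pi)$. The reward is bounded above and may include an entropy term. The HJB equation is

$$\partial_tu+F(D^2u)=0,\qquad F(M)=\sup_\pi\{\tfrac12A(\pi):M+f(\pi)\}.\tag{1}$$

Subtracting a linear function of time makes $F(0)=0$. We therefore let $\mathfrak F(\mathcal A)$ be the class of convex functions $F:\mathbb S^d\to\mathbb R$ with $F(0)=0$ whose subgradients lie in $\frac12\mathcal A$.

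We use the following classical facts only qualitatively [16]. For bounded uniformly continuous $g$, Equation (1) with $u(T,\cdot)=g$ has a unique bounded solution. It is classical for $t<T$, and $|u|\le\sup|g|$. If $F$ is smooth, then $u$ is smooth with bounded derivatives on $[0,T']\times\mathbb R^d$ for every $T'<T$.

### 2.2. Evans–Krylov Exponents and Gaussian Overlap

Write $Q_r=(0,r^2)\times B_r$. Let $[\cdot]_{\alpha;Q}$ be the Hölder seminorm for the distance $|x-x'|+|t-t'|^{1/2}$.

**Definition 1.** *The exponent $\alpha_{\rm par}(\mathcal A)$ is the supremum of those $\alpha\in(0,1]$ for which some finite $N=N(\mathcal A,\alpha)$ satisfies*

$$[D^2u]_{\alpha;Q_{1/2}}\le N\sup_{Q_1}|u|$$

*for all $F\in\mathfrak F(\mathcal A)$ and all bounded classical solutions of (1) in $Q_1$. The exponent $\alpha_{\rm ell}(\mathcal A)$ is defined in the same way using only time-independent solutions.*

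For $\mathcal A=\mathcal A_{d,K}$, these are the best exponents in the parabolic and elliptic Evans–Krylov theorems.

Let $\gamma_A$ be the centered Gaussian density with covariance $A$, and let $\xi$ be a standard Gaussian vector. Define

$$\omega(A,B)=\int\min(\gamma_A,\gamma_B)\,dx.$$

This is twice the least error probability in deciding, from one transition, which of two equally likely covariances was used. Set

$$\omega_{\rm par}(\mathcal A)=\min_{A,B\in\mathcal A}\omega(A,B),\qquad \omega_{\rm ell}(\mathcal A)=\min_{A,B\in\mathcal A}\ \max_{1/K\le c\le K}\omega(A,cB).$$

The factor $c$ appears because a time-independent solution can be compared after steps of different lengths. Since $\gamma_A\ge K^{-d/2}\gamma_I$ for $A\in\mathcal A_{d,K}$,

$$\omega_{\rm ell}\ge\omega_{\rm par}\ge K^{-d/2}\ge e^{-dK}.\tag{2}$$

## 3. A Martingale Framework for Hessian Regularity

### 3.1. Main Results

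Below, $\bullet$ stands for either par or ell.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\ge1$, $K>1$, and nonempty compact convex $\mathcal A\subset\mathcal A_{d,K}$,*

$$\alpha_\bullet(\mathcal A)\ge(2dK)^{-C}\,\omega_\bullet(\mathcal A).$$

**Theorem 2.** *Put*

$$\Theta_{\rm ell}=\frac{2\sqrt K}{K+1},\qquad \Theta_{\rm par}=\varrho e^{1-\varrho},\qquad \varrho=\frac{\log K}{K-1}.$$

*There is an absolute constant $C$ such that, for all $d\ge1$ and $K>1$,*

$$(2dK)^{-C}\,\Theta_\bullet^{d/2}\le\alpha_\bullet(\mathcal A_{d,K})\le(2dK)^{C}\,\Theta_\bullet^{d/2}.$$

For every fixed $K>1$, it follows that $\alpha_\bullet(\mathcal A_{d,K})^{2/d}\to\Theta_\bullet<1$ as $d\to\infty$. For fixed $d$ and $K\to\infty$, the elliptic exponent is $K^{-d/4+O(1)}$ and the parabolic exponent is $K^{-d/2+O(1)}$, with absolute $O(1)$ terms.

**Notation.** Let $\ell=\lceil c_0dK\rceil$, where $c_0\ge100$ is a large absolute constant. We write $a\lesssim b$ if $a\le\ell^Cb$ with an absolute $C$ that does not depend on $c_0$. By (2), for any fixed $C$ and all sufficiently large $c_0$,

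$$\ell^C\omega_\bullet^{-C}\le e^{\ell/20}.\tag{3}$$

We use (3) finitely many times, and choose $c_0$ accordingly.

### 3.2. The Hessian Along the Optimal Process

For the rest of Section 3, $F\in\mathfrak F(\mathcal A)$ is smooth, and $u$ is a bounded smooth solution of (1) on $[0,T]\times\mathbb R^d$ with bounded derivatives. The optimal process solves

$$dX_t=A_t^{1/2}dW_t,\qquad A_t=2DF(Z_t),\qquad Z_t=D^2u(t,X_t).$$

Its coefficients are Lipschitz. It starts from $(0,x)$ unless stated otherwise. The convexity gap

$$q(M;M')=F(M)-F(M')-DF(M'):(M-M')\ge0$$

is the loss from using, at Hessian $M$, the action that is optimal for $M'$.

**Lemma 1.** *The process $F(Z_t)$ is a martingale, $d\nabla u(t,X_t)=Z_t\,dX_t$, and*

$$Z_t=Z_0+N_t-S_t,$$

*where $N$ is a square-integrable martingale, $S$ is continuous and nondecreasing in the semidefinite order, and $N_0=S_0=0$. Define*

$$\Phi(a,b)=\mathbb E\operatorname{Tr}(S_b-S_a),\qquad V(a,b)=\mathbb E\big|Z_b-\mathbb E[Z_b\mid\mathcal F_a]\big|.$$

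*Then*

$$\mathbb E\,q(Z_t;Z_0)\le\ell\,\Phi(0,t),\qquad \Phi(a,b)\le2\ell\,V(a,b),\qquad |D^2u(0,x)|\le\frac{15\ell}{T}\sup|u|.\tag{4}$$

From here through Proposition 1, we also assume that $T\le2$ and $|D^2u|\le1$. We measure the motion of the Hessian by

$$\eta(a,b)=\mathbb E\big(\langle N\rangle_b-\langle N\rangle_a\big)^{1/2}+\Phi(a,b),$$

where $\langle N\rangle$ is the sum of the quadratic variations of the entries. This quantity increases with the interval.

**Lemma 2.** *For $0\le a\le b\le T$,*

$$\mathbb E\sup_{a\le t\le b}|Z_t-Z_a|\lesssim\eta(a,b)\lesssim V(a,b)+e^{-\ell}\lesssim1.$$

*For every partition $a=t_0<\dots<t_n=b$, we have $\sum_j\eta(t_j,t_{j+1})\le\sqrt n\,\eta(a,b)$.*

### 3.3. One-Step Transitions and Gaussian Overlap

Let $P$ be the Taylor polynomial of $u$ at $(0,x)$:

$$P(t,y)=u(0,x)-tF(Z_0)+\nabla u(0,x)\cdot(y-x)+\tfrac12(y-x)^\top Z_0(y-x).$$

The next lemma transfers information from the optimal process to a single Gaussian step, with only a polynomial loss.

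**Lemma 3.** *Let $M\in\mathbb S^d$, $B=2DF(M)$, and $0<\ell^4s\le T$. Then*

$$\mathbb E\big|(u-P)(s,x+\sqrt s\,B^{1/2}\xi)\big|\lesssim s\big(q(Z_0;M)+\eta(0,\ell^4s)+e^{-\ell}\big).$$

Two polynomials that approximate $u$ under different Gaussians can be compared on the overlap of those Gaussians.

**Lemma 4.** *Let $A,B$ have eigenvalues in $[K^{-1},K^2]$, with $\omega(A,B)\ge e^{-dK}$, and let $|a|\le e^{-\ell}$. Every polynomial $Q$ of degree at most two satisfies*

$$\omega(A,B)\,|D^2Q|\lesssim\int|Q(y)|\min\{\gamma_A(y),\gamma_B(y-a)\}\,dy.$$

Put $L=e^{5\ell}$. Call $u$ *$\delta$-stationary* if $|u(t,y)-u(t',y)|\le\delta e^{|y|}$ for all $t,t',y$.

**Lemma 5.** *Let $0<L\delta\le T$.*

*(i) For every starting point $(0,x)$,*

$$V(0,\delta)\lesssim\Phi(0,\delta)+\eta(\delta,L\delta)+e^{-\ell}.$$

*(ii) Let $X,X'$ be independent optimal processes, started at times in $[0,\delta]$ from points with $|x|\le1$ and $|x-x'|\le\sqrt\delta$. Let $\omega=\omega_{\rm par}(\mathcal A)$, or let $\omega=\omega_{\rm ell}(\mathcal A)$ and assume that $u$ is $\delta$-stationary. Then*

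$$\mathbb E|Z_\delta-Z'_\delta|\lesssim\omega^{-1}\big(\eta(\delta,L\delta)+\eta'(\delta,L\delta)+e^{-\ell}\big).$$

### 3.4. Decay Across Time Scales

By part (ii), one scale on which the Hessian barely moves forces it to be nearly deterministic at the start of that scale. Orthogonality of martingale increments alone would give, among $m$ scales, one with motion of order $m^{-1/2}$. That would lead to an exponent of order $\omega^2$. Part (i) improves $m^{-1/2}$ to $m^{-1}$, which is what the exact rate requires.

**Lemma 6.** *Let $\omega=\omega_\bullet(\mathcal A)$. There is a positive integer $m\lesssim\omega^{-1}$, depending only on $\ell$ and $\omega$, such that*

$$\eta(0,t)\le\tfrac12\,\eta(0,L^{m+1}t)+e^{-\ell/2}$$

*whenever $|x|\le1$ and $0<L^{m+1}t\le T$. In the elliptic case, $u$ is assumed to be $t$-stationary.*

**Proposition 1.** *Let $T=2$, and define $r$ by $r^2=L^{-1-\ell(m+1)}$. In the elliptic case, assume that $u$ is $r^2$-stationary. Then the Taylor polynomial $P$ of $u$ at $(0,0)$ satisfies*

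$$\sup_{Q_r}|u-P|\le e^{-\ell/3}r^2.$$

Since $\log(1/r)\lesssim\omega^{-1}$, localization and iteration give Theorem 1. The details are in Appendix A.6.

## 4. Overlap Rates and Extremal Two-Action Problems

### 4.1. The Overlap of the Full Ellipticity Class

The bases $\Theta_\bullet$ come from Chernoff's exponent for testing two hypotheses [17].

**Proposition 2.** *We have $\Theta_\bullet^{d/2}\lesssim\omega_\bullet(\mathcal A_{d,K})$. Moreover, $\omega(I,KI)\le\Theta_{\rm par}^{d/2}$. In dimension $2k$, the matrices*

$$A_*=\operatorname{diag}(KI_k,I_k),\qquad B_*=\operatorname{diag}(I_k,KI_k)$$

*satisfy $\omega(A_*,B_*)\le\Theta_{\rm ell}^{k}$.*

### 4.2. Self-Similar Solutions

In each example below, an action tends to keep the state in the region where that action is optimal. The rate of escape from this region sets the exponent.

**Proposition 3.** *There is an absolute constant $C_*$ with the following property. Let $d\ge4$, and suppose that $\varepsilon_\bullet:=(2dK)^{C_*}\Theta_\bullet^{d/2}<1$.*

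*(i) In the parabolic case, for some $\alpha_0\in(0,\varepsilon_{\rm par}]$, the equation*

$$\partial_tu+\tfrac12\max(\Delta u,K\Delta u)=0,\qquad t>0,$$

*has a classical solution $u=t^{1+\alpha_0/2}U(x/\sqrt t)$ with $u=O\big((t+|x|^2)^{1+\alpha_0/2}\big)$. The function $\Delta U$ is negative on a centered ball and positive outside its closure.*

*(ii) In the elliptic case, let $k=\lfloor d/2\rfloor$. For some $\alpha_0\in(0,\varepsilon_{\rm ell}]$, the equation*

$$\max(A_*:D^2u,\ B_*:D^2u)=0$$

*has a nonzero solution in $C^2(\mathbb R^{2k})$ that is homogeneous of degree $2+\alpha_0$.*

## 5. Application to Hessian-Free Martingale Residuals

Take the exact optimal value $u$ as the Critic, with horizon $T=1$. For an action with covariance $A$, consider the one-step residual of [1] divided by $h$. Its expectation differs from its continuous-time limit by

$$b_h(x,A)=\frac{\mathbb E\,u(h,x+\sqrt h\,A^{1/2}\xi)-u(0,x)}h-\big(\partial_t+\tfrac12A:D^2\big)u(0,x).$$

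The running reward cancels in this difference. Let $\mathcal B(h)$ be the supremum of $|b_h(x,A)|$ over $x\in\mathbb R^d$, $A\in\mathcal A_{d,K}$, $F\in\mathfrak F(\mathcal A_{d,K})$, and uniformly continuous terminal rewards with $|g|\le1$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $d\ge1$ and $K>1$,*

$$(2dK)^{-C}\Theta_{\rm par}^{d/2}\le\liminf_{h\downarrow0}\frac{\log\mathcal B(h)}{\log h}\le\limsup_{h\downarrow0}\frac{\log\mathcal B(h)}{\log h}\le(2dK)^{C}\Theta_{\rm par}^{d/2}.$$

For the solution in Proposition 3(i), the bias of the action $I$ at the origin is exactly a nonzero multiple of $h^{\alpha_0/2}$. Halving it requires dividing $h$ by $2^{2/\alpha_0}$. For fixed $K>1$, this factor is doubly exponential in $d$.

Theorem 3 is a pointwise worst-case statement, and its class includes zero temperature. It does not contradict Theorem 6 of [1], which concerns a time-integrated gradient under assumed derivative bounds. It shows that uniform pointwise bounds of that kind do not follow from ellipticity and bounded rewards alone.

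## 6. Conclusions

For constant-coefficient convex Bellman equations, the difficulty of distinguishing two actions from one transition controls the regularity of the Hessian. This gives the exact exponential rate in $d$ of the elliptic and parabolic Evans–Krylov exponents, and of the worst-case order of the martingale residual.

Two questions are left open. We have not determined the polynomial factors, so the results do not give the best exponent in a fixed low dimension. Also, the lower bound holds for every compact convex covariance set, but we prove a matching upper bound only for the full ellipticity class.

**Abbreviations**

BDG, Burkholder–Davis–Gundy; HJB, Hamilton–Jacobi–Bellman; RL, reinforcement learning.

## Appendix A. Proofs of Theoretical Results

We use three standard facts. First, the BDG inequalities for continuous martingales in a Euclidean space hold with absolute constants.

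Second, a Gaussian polynomial $Q$ of degree at most two satisfies $\|Q\|_4\le3\|Q\|_2$ [18]. By Hölder's inequality,

$$\|Q\|_2\le9\|Q\|_1.\tag{A1}$$

Third, let $z$ be a continuous vector martingale with $z_0=0$ and $d\langle z\rangle_t\le\ell\,dt$. Itô's formula and induction give $\mathbb E|z_t|^{2j}\le(2j-1)!!\,(\ell t)^j$. Hence

$$\mathbb E\exp\big(|z_t|^2/(4\ell t)\big)\le\sqrt2.\tag{A2}$$

### Appendix A.1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\mathcal L=\partial_t+DF(D^2u):D^2$. Differentiating (1) gives

$$\mathcal L\partial_tu=0,\qquad \mathcal L\partial_iu=0,\qquad \mathcal L\partial_{ij}u=-D^2F(D^2u)[\partial_iD^2u,\partial_jD^2u].$$

The last matrix is negative semidefinite by convexity. Itô's formula and $F(Z_t)=-\partial_tu(t,X_t)$ give the first assertions.

Since $\mathbb EF(Z_t)=F(Z_0)$ and $\mathbb EZ_t=Z_0-\mathbb ES_t$,

$$\mathbb E\,q(Z_t;Z_0)=DF(Z_0):\mathbb ES_t\le\ell\,\Phi(0,t).$$

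The function $F$ is convex and $\ell$-Lipschitz, and $DF\ge I/2$. Therefore

$$\tfrac12\Phi(0,t)\le F(Z_0)-F(\mathbb EZ_t)=\mathbb E\big[F(Z_t)-F(\mathbb EZ_t)\big]\le\ell\,V(0,t).$$

Conditioning at time $a$ gives the second inequality in (4).

It follows that $|Z_0|\le|\mathbb EZ_t|+\Phi(0,t)\le5\ell\,\mathbb E|Z_t|$. By Itô's isometry,

$$\mathbb E|\nabla u(t,X_t)|^2\ge\int_0^t\mathbb E|Z_s|^2ds\ge\frac{t|Z_0|^2}{25\ell^2}.$$

Finally, $\mathcal Lu=q(0;D^2u)\ge0$. Itô's formula for $(u+\sup|u|)^2$ therefore gives

$$\int_0^T\mathbb E|\nabla u(t,X_t)|^2dt\le4\sup|u|^2.$$

The last two displays imply the third inequality in (4). □

**Proof of Lemma 2.** The first inequality follows from BDG and $|S_b-S_a|\le\operatorname{Tr}(S_b-S_a)$.

Put $\Sigma_t=\operatorname{Tr}S_t$. Since $|Z|\le1$, we have $\mathbb E[\Sigma_T-\Sigma_t\mid\mathcal F_t]\le2\sqrt d$. Thus

$$\mathbb E\Sigma_T^2=2\,\mathbb E\int_0^T(\Sigma_T-\Sigma_t)\,d\Sigma_t\le8d.$$

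Consequently $N^*=\sup_{[a,b]}|N_t-N_a|$ has $L^2$ norm at most $\ell$. By the Doob and Chebyshev inequalities,

$$\mathbb P(N^*>y)\le\min\{1,\ \mathbb E|N_b-N_a|/y,\ \ell^2/y^2\}.$$

Integrating, with breakpoints $e^{-\ell}$ and $e^\ell$, gives

$$\mathbb EN^*\le2\ell\,\mathbb E|N_b-N_a|+(1+\ell^2)e^{-\ell}.$$

Also $\mathbb E|N_b-N_a|\le V(a,b)+2\Phi(a,b)$. Now BDG and (4) give $\eta\lesssim V+e^{-\ell}$, and clearly $V\le2$.

The partition inequality follows from the pathwise Cauchy–Schwarz inequality and the additivity of $\Phi$. □

### Appendix A.2. Proof of Lemma 3

Put $v=u-P$. For every $M'\in\mathbb S^d$, Equation (1) gives

$$\big(\partial_t+DF(M'):D^2\big)v=q(Z_0;M')-q(D^2u;M')\le q(Z_0;M').\tag{A3}$$

Let $Y=x+B^{1/2}W_s$, where $W$ is the Brownian motion driving $X$. Taking $M'=M$ and using $v(0,x)=0$, we obtain

$$\mathbb E\,v(s,Y)\le s\,q(Z_0;M).\tag{A4}$$

It remains to bound the negative part of $v(s,Y)$.

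Put $\tau=\ell^4s$ and $c_t=q(Z_0;Z_t)\ge0$. Along $X$, identity (A3) with $M'=Z_t$ gives

$$v(\tau,X_\tau)=\Xi+\int_0^\tau c_t\,dt,\qquad \Xi=\int_0^\tau\nabla v(t,X_t)\cdot dX_t.$$

By Lemma 1, $\nabla v(t,X_t)=\int_0^t(Z_{t'}-Z_0)\,dX_{t'}$. Two applications of BDG, and two of Itô's isometry, yield

$$\mathbb E|\Xi|\lesssim\tau\,\mathbb E\sup_{t\le\tau}|Z_t-Z_0|\lesssim s\,\eta(0,\tau),\qquad \|\Xi\|_2\lesssim s.\tag{A5}$$

We now couple $Y$ to the optimal process. Set $z=Y-X_s$ and

$$\widetilde X_t=X_t+\frac{\tau-t}{\tau-s}\,z,\qquad \theta_t=\frac{A_t^{-1/2}z}{\tau-s},\qquad G=\exp\Big(\int_s^\tau\theta_t\cdot dW_t-\frac12\int_s^\tau|\theta_t|^2dt\Big).$$

Given $\mathcal F_s$, the process $\theta$ is bounded. Under the conditional measure with density $G$, the process $\widetilde X$ has no drift and has covariance rate $A_t$. It starts at $Y$ and ends at $X_\tau$.

By (A3) with $M'=Z_t$, the process $v(t,\widetilde X_t)-\int_s^tc_{t'}dt'$ is a supermartingale under this measure. Hence

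$$v(s,Y)\ge\mathbb E\Big[G\Big(v(\tau,X_\tau)-\int_s^\tau c_t\,dt\Big)\,\Big|\,\mathcal F_s\Big]\ge\mathbb E[G\,\Xi\mid\mathcal F_s].\tag{A6}$$

The vector $z=\int_0^s(B^{1/2}-A_t^{1/2})\,dW_t$ satisfies (A2). Take $p=2\ell+3$. Since $\ell^4-1\ge2\ell p^2$,

$$\mathbb EG^p\le\mathbb E\exp\frac{p^2|z|^2}{2(\tau-s)}\le\sqrt2,\qquad \mathbb E\big[G^2\mathbf 1_{G>e}\big]\le e^{2-p}\sqrt2\le e^{-2\ell}.$$

Thus (A6) gives $\mathbb E\,v(s,Y)^-\le e\,\mathbb E|\Xi|+e^{-\ell}\|\Xi\|_2$. Combine this with (A4), (A5), and $|v|=v+2v^-$. □

### Appendix A.3. Proof of Lemma 4

Let $\epsilon=\ell^{-6}$ and $\mu=\min\{\gamma_{A-\epsilon I},\gamma_{B-\epsilon I}(\cdot-a)\}$. Convolution preserves order, so

$$\min\{\gamma_A,\gamma_B(\cdot-a)\}\ge\mu*\gamma_{\epsilon I}.$$

For every $y$, the variance of $Q(y+\sqrt\epsilon\,\xi)$ is at least $\epsilon^2|D^2Q|^2/2$. By (A1), the integral in the lemma is therefore at least $\frac{\epsilon}{13}|D^2Q|\int\mu$.

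It remains to bound $\int\mu$. We have $\gamma_{A-\epsilon I}(y)\ge\gamma_A(y)e^{-\epsilon K^2|y|^2}$, which is at least $e^{-1}\gamma_A(y)$ for $|y|\le\ell^2$. The same holds for $B$. The set $|y|>\ell^2$ has $\gamma_A$-mass at most $\mathbb P(|\xi|>\ell)\le e^{-2\ell}$. Translation by $a$ changes $\gamma_{B-\epsilon I}$ by at most $\sqrt{2K}e^{-\ell}$ in $L^1$. Hence

$$\int\mu\ge e^{-1}\big(\omega(A,B)-e^{-2\ell}\big)-\sqrt{2K}e^{-\ell}\ge\tfrac14\omega(A,B).\qquad\square$$

### Appendix A.4. Proof of Lemma 5

For (i), let $X'$ be an independent copy of $X$. In both parts, put $s=e^{4\ell}\delta$, so that $\delta+K\ell^4s\le L\delta$. Since $\mathbb E|X_\delta-X'_\delta|^2\le\ell\delta$, the event

$$E=\{|X_\delta-X'_\delta|\le e^{-\ell}\sqrt s\}$$

has probability at least $1-e^{-\ell}$. Its complement contributes at most $2e^{-\ell}$ to $\mathbb E|Z_\delta-Z'_\delta|$.

Condition on both paths up to time $\delta$. Let $P,P'$ be the Taylor polynomials of $u$ at $(\delta,X_\delta)$ and $(\delta,X'_\delta)$. Choose matrices $M,M'$ and a number $c\in[1/K,K]$, and set $B=2DF(M)$ and $B'=2DF(M')$. Let $\nu$ be the Gaussian density with mean $X_\delta$ and covariance $sB$. Let $\nu'$ be the one with mean $X'_\delta$ and covariance $csB'$.

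Apply Lemma 4, rescaled by $\sqrt s$, to $P(\delta+s,\cdot)-P'(\delta+cs,\cdot)$. On $E$, provided $\omega(B,cB')\ge e^{-dK}$, we obtain

$$s\,\omega(B,cB')\,|Z_\delta-Z'_\delta|\lesssim\int|u-P|(\delta+s,\cdot)\,\nu+\int|u-P'|(\delta+cs,\cdot)\,\nu'+J,\tag{A7}$$

where $J=\int|u(\delta+s,\cdot)-u(\delta+cs,\cdot)|\,\nu$.

Apply Lemma 3 at $(\delta,X_\delta)$ and at $(\delta,X'_\delta)$. The first two integrals in (A7) are

$$\lesssim s\big(q(Z_\delta;M)+q(Z'_\delta;M')+\widehat\eta+\widehat\eta'+e^{-\ell}\big).$$

Here $\widehat\eta$ is $\eta(\delta,L\delta)$ for the process restarted at $(\delta,X_\delta)$. The Markov property gives $\mathbb E\widehat\eta=\eta(\delta,L\delta)$, and likewise for $\widehat\eta'$.

For (i), take $M=M'=Z_0$ and $c=1$. The overlap is $1$ and $J=0$. Take expectations, and use (4) and $V(0,\delta)\le\mathbb E|Z_\delta-Z'_\delta|$.

For (ii), take $M=Z_\delta$ and $M'=Z'_\delta$, so that both gaps vanish. In the parabolic case, take $c=1$. In the elliptic case, take $c$ to maximize $\omega(B,cB')$.

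In the elliptic case it remains to bound $J$. Let $Y$ have conditional density $\nu$. Then $Y-x$ is the endpoint of a martingale as in (A2), run for time at most $1$. Since $|w|\le|w|^2/(4\ell)+\ell$ and $|x|\le1$, we get $\mathbb Ee^{|Y|}\le e^{2\ell}$. Stationarity gives $J\le\delta\int e^{|y|}\nu(y)\,dy$, and this bound has expectation at most $\delta e^{2\ell}\le se^{-\ell}$. Taking expectations in (A7) proves (ii). □

### Appendix A.5. Proofs of Lemma 6 and Proposition 1

**Proof of Lemma 6.** The integers $n\le m$ are chosen below. Set

$$t_j=L^jt,\qquad \eta_j=\eta(t_j,t_{j+1}),\qquad H=\eta(0,t_{m+1}),\qquad \Sigma=\sum_{j=0}^m\eta_j.$$

For $n\le k\le m$, apply Lemma 5(i) from $(t_{k-n},X_{t_{k-n}})$ with $\delta=t_k-t_{k-n}$, and take expectations. Note that $t_{k-n}+L\delta\le t_{k+1}$. Together with Lemma 2, this gives an absolute integer $C_1$ such that

$$\sum_{j=k-n}^{k-1}\eta_j\le\sqrt n\,\eta(t_{k-n},t_k)\le\sqrt n\,\ell^{C_1}\big(\Phi(t_{k-n},t_k)+\eta_k+e^{-\ell}\big).$$

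Sum over $k$. On the left, all but at most $2n$ indices $j$ occur exactly $n$ times, and every $\eta_j$ is at most $H$. On the right, the terms $\Phi$ add up to at most $nH$. Thus

$$n(\Sigma-2nH)\le\sqrt n\,\ell^{C_1}\big(nH+\Sigma+me^{-\ell}\big).$$

Choose $n=4\ell^{2C_1}$. Then $\Sigma\le5nH+me^{-\ell}$. Hence some $k\le m$ satisfies $\eta_k\le5nH/m+e^{-\ell}$.

Apply Lemma 5(ii) with $\delta=t_k$ to two independent copies of $X$. With Lemma 2, we get an absolute $C_2$ such that

$$\eta(0,t)\le\eta(0,t_k)\le\ell^{C_2}\omega^{-1}(\eta_k+e^{-\ell})\le\frac{5n\ell^{C_2}}{m\omega}H+\frac{2\ell^{C_2}}{\omega}e^{-\ell}.$$

Take $m=\lceil10n\ell^{C_2}/\omega\rceil$ and use (3). □

**Proof of Proposition 1.** Start the optimal process at any $(t_0,y)\in\overline Q_r$. Shift time by $t_0$ and apply Lemma 6 successively $\ell$ times. By Lemma 2 and (3),

$$\eta(t_0,t_0+Lr^2)\le2^{-\ell}\eta(t_0,t_0+1)+2e^{-\ell/2}\le3e^{-\ell/2}.$$

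Now apply Lemma 5(ii), with $\delta=r^2$, to the processes started at $(0,0)$ and $(t_0,y)$. Lemma 2 compares each Hessian at time $\delta$ with its initial value. We obtain

$$|D^2u(t_0,y)-D^2u(0,0)|\lesssim\omega^{-1}e^{-\ell/2}.$$

By (1), the same bound holds for $|\partial_tu(t_0,y)-\partial_tu(0,0)|$. Taylor's formula and (3) complete the proof. □

### Appendix A.6. Proof of Theorem 1

**Step 1: a comparison estimate.** Let $F,\widetilde F\in\mathfrak F(\mathcal A)$ satisfy $|F-\widetilde F|\le\epsilon$. Let $u,\widetilde u$ solve the corresponding equations in $(0,\tau)\times B_R$. Suppose that they are continuous on $(0,\tau]\times\overline B_R$, bounded in absolute value by $b$, and equal at time $\tau$. Then

$$|u-\widetilde u|\le\epsilon\tau+4db\,e^{-R^2/(8dK\tau)}\quad\text{on }(0,\tau]\times B_{R/2}.\tag{A8}$$

To prove this at $x\in B_{R/2}$, put $\lambda=R/(2\sqrt dK\tau)$ and

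$$\zeta(t,y)=\sum_{i,\pm}\exp\Big(\pm\lambda(y_i-x_i)+\tfrac12K\lambda^2(\tau-t)-\frac{\lambda R}{2\sqrt d}\Big).$$

We have $(\partial_t+\frac12A:D^2)\zeta\le0$ for all $A\in\mathcal A$, and $\zeta\ge1$ on $\partial B_R$. The maximum principle gives $|u-\widetilde u|\le\epsilon(\tau-t)+2b\zeta$. Evaluating at $y=x$ gives (A8).

**Step 2: improvement of flatness.** Take $r$ from Proposition 1, and set $R=\ell\log(1/r)$ and $\rho=r/R$. Then

$$R\lesssim\omega^{-1},\qquad \log(1/\rho)\lesssim\omega^{-1}.$$

Let $u$ solve (1) on $\overline Q_1$, with $|u|\le1$. We claim that there is a solution $P$ of (1), equal to a quadratic polynomial in $x$ plus a multiple of $t$, such that

$$\sup_{Q_\rho}|u-P|\le\tfrac12\rho^2.\tag{A9}$$

In the elliptic case, $u$ is time-independent and $P$ will be too.

The function $U(t,y)=u(t/R^2,y/R)$ solves (1) on $[0,3]\times\overline B_R$ with the operator $F_R(M)=R^{-2}F(R^2M)\in\mathfrak F(\mathcal A)$. Since $\mathcal A$ is convex, mollifying and subtracting a constant gives a smooth $\widetilde F\in\mathfrak F(\mathcal A)$ with $|\widetilde F-F_R|\le r^5$.

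Extend $U(3,\cdot)$ to a continuous compactly supported function bounded by $1$. Let $\widetilde U$ be the solution for $\widetilde F$ with this terminal value at time $3$. Applying (4) on time intervals of length $1/2$, and then (A8), gives

$$|D^2\widetilde U|\le30\ell\ \text{ on }[0,2]\times\mathbb R^d,\qquad |U-\widetilde U|\le r^4\ \text{ on }[0,3]\times B_{R/2}.$$

If $u$ is time-independent, then $\widetilde U$ is $r^2$-stationary. Indeed, its oscillation in time is at most $2r^4$ on $B_{R/2}$, and at most $2\le2r^{\ell/2}e^{|y|}$ elsewhere.

Apply Proposition 1 to $\widetilde U/(30\ell)$, which solves an equation of the same class. Changing the time coefficient of the Taylor polynomial of $\widetilde U$ by at most $r^5$ makes it a solution $P_0$ for $F_R$. By (3),

$$\sup_{Q_r}|U-P_0|\le e^{-\ell/4}r^2.$$

In the elliptic case, this forces $|\partial_tP_0|\le2e^{-\ell/4}$. Remove the time term and add $\frac\lambda2|y|^2$, where $F_R(D^2P_0+\lambda I)=0$. Ellipticity gives $|\lambda|\le2|\partial_tP_0|$.

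In both cases the error is now at most $5e^{-\ell/4}r^2=5e^{-\ell/4}R^2\rho^2$. Rescaling and (3) prove (A9).

**Step 3: iteration.** The function $2\rho^{-2}(u-P)(\rho^2t,\rho x)$ is bounded by $1$ on $\overline Q_1$. It solves (1) with the operator

$$M\mapsto2\big[F(D^2P+M/2)-F(D^2P)\big],$$

which belongs to $\mathfrak F(\mathcal A)$. Iterating (A9) gives polynomials $P_j$ of the same form with

$$\sup_{Q_{\rho^j}}|u-P_j|\le\rho^{j(2+\alpha)},\qquad \alpha=\frac{\log2}{\log(1/\rho)}.$$

For a bounded solution in $Q_1$, apply this, after rescaling, on $(t_0,x_0)+\overline Q_{1/2}$ for every $(t_0,x_0)\in Q_{1/2}$. The characterization of Hölder spaces by polynomial approximation gives the estimate in Definition 1 with exponent $\alpha$. Finally, $\alpha\ge\ell^{-C}\omega$, and $\ell=\lceil c_0dK\rceil$ with $c_0$ absolute. □

### Appendix A.7. Proof of Proposition 2

Let $A,B$ have eigenvalues in $[K^{-1},K^2]$, and let $e^{x_1},\dots,e^{x_d}$ be the eigenvalues of $A^{-1}B$. Simultaneous diagonalization gives

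$$\int\gamma_A^\theta\gamma_B^{1-\theta}=\exp\Big(-\frac12\sum_i\kappa_\theta(x_i)\Big),\qquad \kappa_\theta(x)=\log(1-\theta+\theta e^x)-\theta x.$$

Let $\chi(A,B)$ be the minimum of this integral over $\theta\in[0,1]$.

**Step 1: $\omega\le\chi\lesssim\omega$.** The first inequality is immediate. For the second, assume $A\ne B$. The minimizing $\theta$ is interior. Under the Gaussian density $\gamma_A^\theta\gamma_B^{1-\theta}/\chi$, the function $\Lambda=\log(\gamma_A/\gamma_B)$ therefore has mean zero. With expectations under this density,

$$\omega(A,B)\ge\chi\,\mathbb Ee^{-|\Lambda|}.$$

In standardized coordinates, $\Lambda=\sum_i\lambda_i(\xi_i^2-1)$. Its standard deviation satisfies $\sigma\lesssim1$, and $\||\nabla\Lambda|^2\|_2\le4\sigma^2$.

If $\sigma\le36$, Jensen's inequality suffices. Otherwise, (A1) gives $\mathbb E\Lambda^\pm\ge\sigma/18$. By Cauchy–Schwarz, $\mathbb P(\Lambda>1)$ and $\mathbb P(\Lambda<-1)$ are both at least $36^{-2}$. The truncation of $\Lambda$ to $[-1,1]$ thus has variance at least an absolute constant $c>0$. The Gaussian Poincaré inequality gives

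$$c\le\mathbb E\big[|\nabla\Lambda|^2\mathbf 1_{|\Lambda|\le1}\big]\le4\sigma^2\,\mathbb P(|\Lambda|\le1)^{1/2}.$$

This proves the claim.

**Step 2: the parabolic rate.** Put $a=\log K$. Differentiation in $\theta$ gives

$$\max_\theta\kappa_\theta(a)=\varrho-1-\log\varrho=-\log\Theta_{\rm par}.$$

Hence $\chi(I,KI)=\Theta_{\rm par}^{d/2}$. The function $\kappa_\theta$ is convex, and $\kappa_\theta(-x)=\kappa_{1-\theta}(x)$. For $A,B\in\mathcal A_{d,K}$ we have $|x_i|\le a$, so $\chi(A,B)\ge\Theta_{\rm par}^{d/2}$.

**Step 3: the elliptic rate.** We have $\kappa_{1/2}(\pm a)=\log\cosh(a/2)=-\log\Theta_{\rm ell}$. This gives the bound for $(A_*,B_*)$.

For the lower bound, fix $\theta\in(0,1)$. Since $\kappa_\theta\ge0=\kappa_\theta(0)$, there is $y\in[-a,a]$ with $\kappa_\theta(y-a)=\kappa_\theta(y+a)$. Call this common value $v$. Green's formula gives $v=\int G\kappa_\theta''$, where $G$ is the tent function on $[y-a,y+a]$ with apex at $0$ and height $(a^2-y^2)/(2a)\le a/2$.

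The function $\kappa_\theta''$ is a translate of $\frac14\operatorname{sech}^2(x/2)$. The Hardy–Littlewood rearrangement inequality gives

$$v\le\int\tfrac12(a-|x|)^+\cdot\tfrac14\operatorname{sech}^2(x/2)\,dx=\log\cosh(a/2).$$

By convexity, $\sum_i\kappa_\theta(x_i+y)\le-d\log\Theta_{\rm ell}$ whenever all $|x_i|\le a$.

This sum is concave in $\theta$ and convex in $y$. By the minimax theorem, one $y\in[-a,a]$ works for all $\theta$. With $c=e^y$, we obtain $\chi(A,cB)\ge\Theta_{\rm ell}^{d/2}$. Step 1 completes the proof. □

### Appendix A.8. Proofs of Proposition 3 and Theorem 2

**Proof of Proposition 3.** Let $\beta_A(\Omega)$ be the principal Dirichlet eigenvalue of $-\frac12(A:D^2-x\cdot\nabla)$ on $\Omega$:

$$\beta_A(\Omega)=\inf_{0\ne\psi\in H_0^1(\Omega;\gamma_A)}\frac{\frac12\int|A^{1/2}\nabla\psi|^2\gamma_A}{\int\psi^2\gamma_A}.$$

We first show that, for $A,B\in\mathcal A_{d,K}$ with $\omega(A,B)\le1/6$,

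$$\beta_A(\{\gamma_A>\gamma_B\})\lesssim\omega(A,B).\tag{A10}$$

Use the test function $\min(1,\Lambda^+)$, where $\Lambda=\log(\gamma_A/\gamma_B)$. On $\{\Lambda<1\}$ we have $\gamma_A\le e\min(\gamma_A,\gamma_B)$, so this set has $\gamma_A$-mass at most $e\,\omega(A,B)$. The denominator is therefore at least $1/2$.

Also $|A^{1/2}\nabla\Lambda|^2\le K|x|^2$. Splitting at $|x|=\ell^2$ shows that the numerator is $\lesssim\omega(A,B)+e^{-\ell}$. Since $\omega(A,B)\ge e^{-dK}$, this proves (A10). For large $C_*$, Proposition 2 shows that both pairs used below have overlap at most $1/6$.

*Part (i).* As $R$ increases, $\beta_I(B_R)$ decreases continuously from $\infty$ to $0$. The eigenvalue $\beta_{KI}(\mathbb R^d\setminus\overline B_R)$ is positive, continuous, and increasing. The two agree at some radius $R_0$.

Their common value $\beta>0$ is at most the larger of the two eigenvalues at any radius. Choose the radius where $\gamma_I=\gamma_{KI}$. Then (A10) and Proposition 2 give $\alpha_0:=2\beta\le\varepsilon_{\rm par}$.

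Both eigenfunctions are radial, and their radial derivatives at $R_0$ are nonzero. Join a negative multiple of the inner one to a positive multiple of the outer one so that the resulting function $\psi$ is $C^1$.

In the variable $|x|^2/(2K)$, the outer equation is Kummer's equation with parameters $(-\beta,d/2)$. Its solution in $L^2(\gamma_{KI})$ is Tricomi's function [19]. Hence $\psi=O(|x|^{2\beta})$ at infinity.

Set $w=\psi$ in $B_{R_0}$ and $w=\psi/K$ outside. Then $w$ is locally Lipschitz, $\psi=\max(w,Kw)$, and, in distributions,

$$\tfrac12\Delta\psi=\tfrac12x\cdot\nabla w-\beta w.$$

Let $U$ be a radial $C^2$ solution of $\frac12\Delta U=w$. Radial integration gives $\nabla U=O(|x|^{1+2\beta})$ and $U=O(|x|^{2+2\beta})$ at infinity.

The function $\frac12x\cdot\nabla U-(1+\beta)U-\psi$ is radial and harmonic on $\mathbb R^d$, hence constant. Adding a constant to $U$ makes it zero. Then $u=t^{1+\beta}U(x/\sqrt t)$ satisfies

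$$-\partial_tu=t^\beta\psi(x/\sqrt t),\qquad \tfrac12\Delta u=t^\beta w(x/\sqrt t).$$

This proves (i).

*Part (ii).* Write $x=(y,z)\in\mathbb R^k\times\mathbb R^k$. The set $\{\gamma_{A_*}>\gamma_{B_*}\}$ is the cone $\Gamma=\{|y|>|z|\}$, which is connected because $k\ge2$.

In coordinates where $A_*$ is the identity, take the first Dirichlet eigenfunction on the spherical section of $\Gamma$. It gives a function $\psi>0$ in $\Gamma$, homogeneous of some degree $\alpha_0>0$, with $A_*:D^2\psi=0$ in $\Gamma$ and $\psi=0$ on $\partial\Gamma$. By simplicity of the eigenvalue, $\psi$ is invariant under $O(k)\times O(k)$.

Since $x\cdot\nabla\psi=\alpha_0\psi$, the function $\psi$ is a positive eigenfunction for the problem defining $\beta_{A_*}(\Gamma)$. Hence $\alpha_0=2\beta_{A_*}(\Gamma)$. By (A10), Proposition 2, and $\Theta_{\rm ell}\ge K^{-1/2}$, we get $\alpha_0\le\varepsilon_{\rm ell}<1$.

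Extend $\psi$ by zero, and put $\psi^*(y,z)=\psi(z,y)$. Away from the origin, $A_*:D^2\psi$ is a measure on $\partial\Gamma$. By invariance and homogeneity, it is a constant multiple of $|x|^{\alpha_0-1}$ times surface measure. This measure is unchanged by exchanging $y$ and $z$. Therefore

$$A_*:D^2\psi=B_*:D^2\psi^*\quad\text{in }\mathbb R^{2k}\setminus\{0\}.\tag{A11}$$

The degree $2+\alpha_0$ is not an integer, so it is not the degree of a spherical harmonic. Thus $B_*:D^2u=-\psi$ has a solution $u$ that is homogeneous of this degree. Schauder estimates on the sphere give $u\in C^2(\mathbb R^{2k})$.

By (A11), the function $A_*:D^2u+\psi^*$ is annihilated by $B_*:D^2$ away from the origin. It is homogeneous of the noninteger degree $\alpha_0$, so it vanishes. Consequently

$$\max(A_*:D^2u,\ B_*:D^2u)=-\min(\psi^*,\psi)=0.\qquad\square$$

**Proof of Theorem 2.** The lower bounds follow from Theorem 1 and Proposition 2.

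For the upper bounds, recall that $\alpha_\bullet\le1$. Also $\Theta_\bullet\ge1/K$; in the parabolic case this follows from (2) and Proposition 2 with $d=1$. After enlarging $C$, the bounds are therefore trivial if $d\le3$ or $\varepsilon_\bullet\ge1$.

Otherwise, Proposition 3 applies. The parabolic solution is bounded on $Q_1$, and $\Delta u(t,\cdot)$ changes by a fixed nonzero multiple of $t^{\alpha_0/2}$ over the distance $R_0\sqrt t$. The elliptic solution, extended by a dummy variable if $d$ is odd, has a nonzero Hessian that is homogeneous of degree $\alpha_0$. In both cases, $[D^2u]_{\alpha;Q_{1/2}}=\infty$ for every $\alpha>\alpha_0$. □

### Appendix A.9. Proof of Theorem 3

In this proof, constants in $O(\cdot)$ may depend on $d$, $K$, and $\alpha$. Fix $0<\alpha<\alpha_{\rm par}(\mathcal A_{d,K})$.

Put $H_A(M)=\frac12A:M-F(M)$, which is Lipschitz. Itô's formula gives

$$b_h(x,A)=\frac1h\int_0^h\mathbb E\Big[H_A\big(D^2u(t,x+A^{1/2}W_t)\big)-H_A\big(D^2u(0,x)\big)\Big]dt.$$

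By Definition 1 on translates of $Q_1$, and by interpolation, $D^2u$ is uniformly bounded and uniformly $\alpha$-Hölder on $[0,1/4]\times\mathbb R^d$. Hence $\mathcal B(h)=O(h^{\alpha/2})$. Theorem 2 gives the first inequality.

For the last inequality, first take $F=\frac12\operatorname{Tr}$, $g=\cos x_1$, and $A=KI$. Then $b_h(0,A)$ is asymptotic to a nonzero multiple of $h$, so the limit superior is at most $1$. As in the proof of Theorem 2, we may therefore assume that Proposition 3(i) applies. Let $u$ be the solution given there.

We have $(\partial_t+\frac12\Delta)u=-\frac{K-1}2(\Delta u)^+$. Itô's formula on $[\epsilon,1]$, followed by $\epsilon\downarrow0$, shows that $b:=-\mathbb EU(\xi)>0$. By self-similarity,

$$h^{-1}\,\mathbb E\,u(h,\sqrt h\,\xi)=-b\,h^{\alpha_0/2}.\tag{A12}$$

To obtain a bounded reward, let $R=\log(1/h)$. Extend $u(1,\cdot)$ from $\overline B_R$ to a continuous compactly supported function of size $O(R^3)$. Let $\widetilde u$ solve the same equation with this terminal value. By (A8), $|u-\widetilde u|$ is smaller than every power of $h$ on $(0,1]\times B_{R/2}$.

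Take $r=h^j$ with $j$ fixed. On $Q_r$ we have $\widetilde u=O(r^{2+\alpha_0})$, and the Taylor remainder of $\widetilde u$ at the origin is $O(R^3r^{2+\alpha})$. For sufficiently large $j$, it follows that $\partial_t\widetilde u(0,0)$ and $D^2\widetilde u(0,0)$ are $o(h)$, and that $\widetilde u(0,0)=o(h^2)$.

By (A12) and the Gaussian tail bound, the bias of $\widetilde u$ at $x=0$, $A=I$ is $-b\,h^{\alpha_0/2}+o(h)$. Normalizing the terminal reward gives

$$\mathcal B(h)\ge c\,h^{\alpha_0/2}/\log^3(1/h)$$

for some $c>0$ and all small $h$. The limit superior is therefore at most $\alpha_0/2\le\varepsilon_{\rm par}$. □
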